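# The Price of Testing a Sub-Gaussian Mean Vector Through a Learned Linear Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for a $d$-dimensional mean has a null limit free of $d$ when it uses one linear functional learned from separate observations. Peng, Qi and Wang (2014) asked how to find optimal functionals. We determine, up to constants, how many observations such a test needs in the worst case to compete with an arbitrary test. Neither normality nor any dependence structure among the coordinates is assumed.

Take any test that uses $n$ observations and keeps its level over all centered distributions whose standardized projections are sub-Gaussian with constant $3L$. From it we construct a functional whose empirical likelihood test detects every $L$-sub-Gaussian alternative at which the power of the given test exceeds its level by a fixed amount. It needs $O(n+d)$ observations, or $O(n+\sqrt{nd})$ when the covariance matrix is known. For $L$ above an absolute constant both orders are sharp, so the loss is a bounded factor exactly when $d=O(n)$. The order $n+\sqrt{nd}$ is also necessary for every test that keeps its level under sub-Gaussian martingale differences. The construction is not computationally efficient.

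*Key words and phrases:* Empirical likelihood, high-dimensional mean, projection test, sample splitting, U-statistic.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent copies of a random vector $X\in\mathbb R^d$ with distribution $P$, mean $\mu$ and nonsingular covariance matrix $\Sigma$. We test $H_0:\mu=0$ against $H_a:\mu\ne0$; any other null value can be subtracted from the data. For fixed $d$, Hotelling's $T^2$-test and the empirical likelihood test of Owen (1988, 1990) have chi-square limits. For growing $d$, Hjort, McKeague and Van Keilegom (2009) and Chen, Peng and Qin (2009) found a normal limit for the latter. Bai and Saranadasa (1996) and Chen and Qin (2010) reached $d>n$ by dropping the inverse sample covariance matrix. In each case the calibration depends on how $d$ behaves.

Peng, Qi and Wang (2014) removed this dependence. They paired the observations and applied empirical likelihood to two equations, one for the inner product within a pair and one for a linear functional $c^TX$. The power depends heavily on $c$, and their Remark 4 leaves the choice of optimal functionals open.

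Data-dependent and random functionals were used by Läuter (1996) and by Lopes, Jacob and Wainwright (2011). Huang (2015) identified $\Sigma^{-1}\mu$ as the ideal one and estimated it from half of the sample. Liu, Yu and Li (2022) and Liu, Yu, Zhong and Li (2024) studied regularized estimators of this vector under sparsity, and Wang and Cui (2025) exchanged the roles of the two halves. Kim and Ramdas (2024) showed that split tests are valid in every dimension and attain minimax rates against certain dense and sparse alternatives. These results concern particular functionals and particular alternatives.

The question behind this work is whether anything is lost by using linear functionals at all. A competing test may exploit sparsity, the covariance structure, or any nonnormal feature of $P$. If it detects $P$ with $n$ observations, can a learned functional do so with a comparable number?

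We answer this for sub-Gaussian data and for competitors that keep their level over a sub-Gaussian null class. In the worst case the number of observations required is of exact order
$$
n+d\quad\text{if $\Sigma$ is unknown},\qquad n+\sqrt{nd}\quad\text{if $\Sigma$ is known}.
$$
The upper bounds hold simultaneously for all alternatives that the competitor detects. The lower bounds come from a test that has a chi-square limit in every dimension, under a kurtosis bound alone. On certain mixtures of two normal laws it detects a mean of length $O(n^{-1/2})$, although no useful functional can be learned from $O(n)$ observations when $d/n\to\infty$.

Section 2 gives the method and the theorems. Section 3 describes the two models behind the lower bounds, and Section 4 contains the proofs.

## 2. Methodology

Some restriction on the tails is unavoidable (Bahadur and Savage, 1956). We use two conditions on one-dimensional projections, each required for all $c\neq0$:

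(A1) $E\{c^T(X-\mu)\}^4\le\kappa\,(c^T\Sigma c)^2$;

(A2) $E\exp\big[\{c^T(X-\mu)\}^2/(L^2c^T\Sigma c)\big]\le2$.

Denote the corresponding classes by $\mathcal K(\kappa)$ and $\mathcal G(L)$, and add a subscript $0$ when $\mu=0$. Both classes are invariant under invertible linear maps, and $\mathcal G(L)\subset\mathcal K(2L^4)$. Neither restricts $d$ or the eigenvalues of $\Sigma$.

For real numbers $Z_1,\ldots,Z_N$ define
$$
l=-2\log\sup\Big\{\prod_{i=1}^N Np_i:\ p_i\ge0,\ \sum_{i=1}^Np_i=1,\ \sum_{i=1}^Np_iZ_i=0\Big\},
$$
with $l=\infty$ if the constraints are infeasible. A *learned functional* is a measurable nonzero vector $\hat c=\hat c(X_1,\ldots,X_N)$. Write $l(\hat c)$ for $l$ computed from $Z_i=\hat c^TX_{N+i}$. We reject $H_0$ when $l(\hat c)>\xi_{1-\alpha}$, the $(1-\alpha)$th quantile of $\chi_1^2$. Put
$$
\rho(c)=\frac{|c^T\mu|}{(c^T\Sigma c)^{1/2}},\qquad g(a)=P\{(N(0,1)+a)^2>\xi_{1-\alpha}\}.
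$$

The first result is routine. It reduces the study of power to that of $\sqrt N\rho(\hat c)$.

**Theorem 1.** *Fix $\kappa$. As $N\to\infty$, uniformly over $d$, $P\in\mathcal K(\kappa)$ and all learned functionals,*
$$
P\{l(\hat c)>\xi_{1-\alpha}\}=E\,g\big(\sqrt N\rho(\hat c)\big)+o(1).
$$
*In particular, $l(\hat c)$ converges in distribution to $\chi^2_1$ under $H_0$.*

Now let $\phi:(\mathbb R^d)^n\to[0,1]$ be any measurable test. To build a functional from it, put $m=[N/8]$. Divide the first $8m$ observations into three groups of $m$ pairs and two groups of $m$ single observations. For a pair $(X,X')$ write $D=X-X'$.

*Standardization.* Let $\hat\Sigma$ be the average of $DD^T/2$ over the first group, or let $\hat\Sigma=\Sigma$ if $\Sigma$ is known. Pass to the coordinates $\hat\Sigma^{-1/2}X$ and express $\phi$ in them. The final functional is transformed back.

*Tilting the test.* Let $(X_i,X_i')$, $i\le m$, be the second group. Given $\omega\in\{-1,1\}^m$, select $X_i$ if $\omega_i=1$ and $X_i'$ otherwise. Let $U(\omega)$ be the average of $\phi$ over all ordered $n$-tuples of selected points with distinct indices. Define
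$$
f(t)=\sum_\omega U(\omega)\prod_{i=1}^m\frac{1+\omega_it_i}2,\qquad F(z)=f(-z^TD_1,\ldots,-z^TD_m).\tag{1}
$$
These are polynomials of degree at most $n$. The expectation of $F(z)$ is the integral of $\phi$ when each observation has the possibly signed density $1-z^T(x-\mu)$ with respect to $P$. This measure has mean $\mu-\Sigma z$. So $F(0)$ estimates the power of $\phi$, while $F(\Sigma^{-1}\mu)$ approximates a null rejection probability.

*Extracting a direction.* If $\Sigma$ is known, put $\tilde F=F$ and $M(B)=I$. Otherwise let $\tilde F$ be the Taylor polynomial of $F$ at zero of degree $K=\lceil m^{2/3}\rceil$, and put $M(B)=\sum_{j=0}^{J-1}B^j$ with $J=\lceil\log m\rceil$. Define
$$
c(z,B)=-\int_0^1M(B)^T\,\nabla\tilde F\big(sM(B)z\big)\,ds .
$$
Then
$$
z^Tc(z,B)=F(0)-\tilde F(M(B)z).\tag{2}
$$
The fourth group gives vectors $X_j$, and the third gives matrices $I-D_jD_j^T/2$. Together they form $m$ independent observations with mean $(\mu,I-\Sigma)$. Let $\hat c_1$ be the U-statistic based on them that is unbiased for the polynomial $c(\mu,I-\Sigma)$; it is written out in Lemma 4.

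*Selection.* Let $\hat c_2$ be the mean of the fourth group. Normalize $\hat c_1$ and $\hat c_2$, replacing a zero vector by a fixed unit vector. Let $\hat c$ be the one having the larger inner product with the mean of the fifth group.

**Theorem 2.** *For $L,A>0$ and $\gamma,\varepsilon\in(0,1)$ there is a constant $C^*=C^*(L,A,\gamma,\varepsilon)$ with the following property. Let $n$ and $d$ be arbitrary, and let $E_Q\phi\le\alpha$ for all $Q\in\mathcal G_0(3L)$. Suppose that either*

*(i) $N\ge C^*(n+d)$, or*

*(ii) $N\ge C^*(n+\sqrt{nd})$ and the construction uses the true $\Sigma$.*

*Then for every $P\in\mathcal G(L)$ with $E_P\phi\ge\alpha+\gamma$,*
$$
P\{\sqrt N\rho(\hat c)\ge A\}\ge1-\varepsilon .
$$

No other functional improves these orders. Section 3 defines a test $\phi_n$ and two models $\{P_O\}$, each indexed by an orthogonal matrix $O$ and a signal strength $h$. Write $\bar E$ for expectation when $O$ is Haar distributed and the data come from $P_O$.

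**Theorem 3.** *Let $d$ be even, $h>0$ and $n\ge\max(h^2,4)$.*

*(i) For every $\kappa$, $E_P\phi_n\to\alpha$ uniformly over $d$ and $P\in\mathcal K_0(\kappa)$.*

*(ii) Both models lie in $\mathcal G(L_0)$ for an absolute constant $L_0$. For fixed $h$, $E_{P_O}\phi_n\to g(h/\sqrt3)$ uniformly over $d$ and $O$.*

*(iii) In Model 1, $\Sigma$ does not depend on $O$, and every functional learned from $N$ observations satisfies*
$$
\bar E\{N\rho^2(\hat c)\}\le h^2\min\Big\{\frac Nn,\ \frac{20N^2}{nd}\Big\}.
$$

*(iv) In Model 2, every such functional satisfies $\bar E\{N\rho^2(\hat c)\}\le h^2N/n$. If $N\le d/4$, the bound can be replaced by $7h^2/n$.*

**Corollary 1.** *Fix $\alpha<\beta<1$, $L$ and $\gamma>0$, and let $d=d(n)$ be arbitrary.*

*(a) Take any sequence of tests based on $n$ observations whose size over $\mathcal G_0(3L)$ is at most $\alpha+o(1)$. With $N=O(n+d)$, the test based on $l(\hat c)$ has power at least $\beta-o(1)$, uniformly over the $P\in\mathcal G(L)$ at which the given test has power at least $\alpha+\gamma$. If $\Sigma$ is known, $N=O(n+\sqrt{nd})$ suffices.*

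*(b) Let $d$ be even and $N\to\infty$. For any fixed $h$ and any learned functional, the average power of $l(\hat c)$ tends to $\alpha$ in Model 2 if $N=o(n+d)$, and in Model 1 if $N=o(n+\sqrt{nd})$. In both models the limiting power of $\phi_n$ exceeds $\beta$ once $h$ is large.*

One might blame the loss on the single split, or on the use of only one equation. The next theorem rules this out for any method whose calibration uses only the martingale property of the observations.

**Theorem 4.** *There are absolute constants $L_1$ and $C$ such that the following holds when $n\ge Ch^2$. Suppose a test $\psi$ of $N$ observations has level $\alpha$ whenever the conditional law of each observation, given its predecessors, lies in $\mathcal G_0(L_1)$. Then in Model 1,*
$$
\bar E\psi\le\alpha+Ch\min\big\{\sqrt{N/n},\ N/\sqrt{nd}\big\}.
$$

**Remark 1.** Theorem 2 needs no description of the alternatives. Whatever structure $\phi$ exploits passes to $\hat c$. Taking $\phi$ to be a Bonferroni combination of finitely many valid tests gives one functional that competes with all of them. Whatever $\phi$ is, the resulting test has a chi-square null limit on $\mathcal K_0(\kappa)$.

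**Remark 2.** For a bounded scalar conditional mean, Clerico (2024) showed that linear bets form an optimal class. Theorem 4 measures the cost of asking for such conditional validity in high dimensions. It can cost a factor $\sqrt{d/n}$ in sample size when the data are in fact independent and identically distributed.

**Remark 3.** Unbiased U-statistic expansions involving an inverse covariance matrix go back to the higher order influence functions of Robins, Li, Tchetgen and van der Vaart (2008). See also Mukherjee, Newey and Robins (2017) and Kong and Valiant (2018). The norms in Section 4 are those of Bargmann (1961). Lemma 6 passes from a rarely violated identity to an exact one, in the spirit of Blum, Luby and Rubinfeld (1993).

**Remark 4.** The constants are not optimized, and we do not have an efficient algorithm for $\hat c_1$. The lower bounds are worst-case statements, attained by laws supported on two subspaces. We do not determine the order when $\Sigma$ is unknown but has a bounded condition number.

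## 3. Two Models

Exact calculations take the place of a simulation study here. Let $d=2q$, $\delta=h/\sqrt n\le 1$ and $0<\tau\le1$. Let $T$ be a fair random sign, independent of
$$
V\sim N_q\big(\tau\delta e_1,\ \operatorname{diag}(\tau^2,1,\ldots,1)\big).
$$
For an orthogonal $q\times q$ matrix $O$, let $P_O$ be the law of
$$
X=(TV,\ OV).
$$

*Model* 1: $\tau=1$.

*Model* 2: $\tau^2=1/q$.

In both models $\mu=(0,\tau\delta Oe_1)$, and the two blocks of $X$ are uncorrelated. In Model 1, $\Sigma=\operatorname{diag}(I+\delta^2e_1e_1^T,\ I)$. For two observations,
$$
X^TX'=(1+TT')\,V^TV'.\tag{3}
$$
So observations with opposite signs are orthogonal, and those with equal signs almost surely are not.

The test $\phi_n$ is defined for any data as follows. Put $n_0=[(n-1)/3]$. Let $t(x)=1$ if $x^TX_1\ne0$, and $t(x)=-1$ otherwise. Form $n_0$ pairs from the next $2n_0$ observations. Call a pair $(x,x')$ a *conflict* if $t(x)\neq t(x')$ and $x^Tx'\neq0$. If any conflict occurs, redefine $t\equiv1$. Finally compute $l$ from
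$$
Z_j=t(X_j)\,e_1^TX_j
$$
for $n_0$ further observations, and reject when $l>\xi_{1-\alpha}$.

The function $t(x)e_1^Tx$ is not linear. However, the absence of conflicts certifies that it agrees with some linear function on nearly all of the support, and this forces its null mean to be negligible. In our models that linear function is, up to sign, $x\mapsto(0,Oe_1)^Tx$. The test never learns it.

For comparison, consider Model 1 with $h$ fixed and $d/n\to\infty$. The test $\phi_n$ uses $n$ observations, and the best learned functional needs order $\sqrt{nd}$. The statistic of Bai and Saranadasa (1996) has mean $h^2/n$ and standard deviation at least of order $\sqrt d/N$. Its signal-to-noise ratio therefore vanishes unless $N$ is at least of order $n\sqrt d$.

## 4. Proofs

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the operator norm of a matrix, except that the coefficient tensors $T_k$ below always carry the Euclidean norm. Constants $C$ may change from line to line.

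Let $\zeta$ be a standard circular complex normal vector, so that $E\zeta\zeta^*=I$ and $E\zeta\zeta^T=0$. For a polynomial $H$, possibly vector valued, put
$$
\|H\|_{x,\sigma}^2=E\|H(x+\sqrt\sigma\,\zeta)\|^2 .
$$
Write $H(x+y)=\sum_kH_k(y)$ with $H_k(y)=\langle T_k,y^{\otimes k}\rangle$ and $T_k$ symmetric. Different degrees are orthogonal, and
$$
\|H\|^2_{x,\sigma}=\sum_k\sigma^kk!\,\|T_k\|^2,\qquad \|\nabla H_k\|_{0,\sigma}^2=\frac k\sigma\|H_k\|_{0,\sigma}^2 .\tag{4}
$$
Any centered circular normal vector $y$ satisfies $EH(x+y)=H(x)$. By Jensen's inequality, $E\|H(x+y)\|^2$ is therefore nondecreasing in the covariance matrix of $y$. We call this *monotonicity*.

**Lemma 1.** *Let $Z_i=a/\sqrt N+e_i$, where the $e_i$ are i.i.d. with mean $0$, variance $1$ and $Ee_i^4\le\kappa$. Then $P(l>\xi_{1-\alpha})-g(a)\to0$, uniformly over $a$ and the law of $e_i$.*

*Proof.* By symmetry and a subsequence argument, assume $a=a_N\to a_0\in[0,\infty]$.

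If $a_0<\infty$, then $N^{-1/2}\sum Z_i\to N(a_0,1)$ in distribution, $N^{-1}\sum Z_i^2\to1$ in probability, and $\max|Z_i|=o_p(\sqrt N)$. From these three facts the expansion of Owen (1990) gives $l=(\sum Z_i)^2/\sum Z_i^2+o_p(1)$.

If $a_0=\infty$, fix $a'>0$ and put $\lambda=a'/\sqrt N$. Jensen's inequality gives $l\ge2\sum\log(1+\lambda Z_i)$ whenever the logarithms exist. For large $N$ this is at least $2\sum\log\{1+\lambda(\lambda+e_i)\}$, which converges in distribution to $a'^2+2a'N(0,1)$. Let $a'\to\infty$. $\square$

**Lemma 2.** *Let $P\in\mathcal G(L)$ and $\|\Sigma-I\|\le1/4$, and let $\|\mu\|$ be below a small constant depending on $L$. There is an antisymmetric function $b=b(X,X')$ with $|b|\le1/2$ and*
$$
E(b+D^T\Sigma^{-1}\mu)^2\le C(L)\|\mu\|^4
$$
*that has the following property. If $X$ is selected with probability $(1+b)/2$ and $X'$ otherwise, the selected point has a law $Q\in\mathcal G_0(3L)$. Moreover, $dQ/dP=1+E(b\mid X)$.*

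*Proof.* Let $[u]$ denote $u$ clipped to $[-1/2,1/2]$, and put $r(u)=u-[u]$. Then
$$
|r(u)|\le2u^2,\qquad |r(u)-r(u')|\le2(|u|+|u'|)\,|u-u'|.
$$
On the ball $\|z\|\le2\|\mu\|$ consider the map
$$
z\mapsto\Sigma^{-1}\mu+\tfrac12\Sigma^{-1}E\{r(z^TD)D\}.
$$
By Hölder's inequality, its values lie within $C\|\mu\|^2$ of $\Sigma^{-1}\mu$ and its Lipschitz constant is at most $C\|\mu\|$. So it is a contraction of the ball. Since $EDD^T=2\Sigma$, its fixed point $z_*$ satisfies $E\{[z_*^TD]D\}=2\mu$.

Put $b=-[z_*^TD]$. The moment bound follows from
$$
b+D^T\Sigma^{-1}\mu=r(z_*^TD)+D^T(\Sigma^{-1}\mu-z_*).
$$
The selected point has mean $\mu+E(bD)/2=0$. Antisymmetry gives the stated density, which lies in $[1/2,3/2]$. Hence $E_Q(c^TX)^2\ge c^T\Sigma c/2$ and, for small $\|\mu\|$,
$$
E_Q\exp\frac{(c^TX)^2}{4L^2E_Q(c^TX)^2}\le\frac32\,E_P\exp\frac{\{c^T(X-\mu)\}^2+(c^T\mu)^2}{L^2c^T\Sigma c}\le4 .
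$$
By Jensen's inequality, $Q\in\mathcal G_0(\sqrt8L)$. $\square$

**Lemma 3.** *Let $u,w>0$, $a=u/w$ and $v=\|r\|^2/w$. For a homogeneous polynomial $H_k$ of degree $k$,*
$$
\|H_k\|_{r,u}^2\le\|H_k\|_{0,w}^2\min\{(a+v)^k,\ e^{4v}(a+\tfrac14)^k\}.\tag{5}
$$
*If $a+v\le1/2$, then for any polynomial $H$,*
$$
\|H-H(x)\|^2_{x+r,u}\le2(a+v)\,\|H-H(x)\|_{x,w}^2 .\tag{6}
$$

*Proof.* Expand $H_k$ about $r$ and apply (4). This gives
$$
\|H_k\|^2_{r,u}\le\sum_{j=0}^k\binom kj^2j!\,u^j\|r\|^{2(k-j)}\|T_k\|^2=\|H_k\|^2_{0,w}\sum_{j=0}^k\binom kj\frac{a^jv^{k-j}}{(k-j)!}.
$$
The bounds $v^i/i!\le v^i$ and $v^i/i!\le e^{4v}4^{-i}$ yield (5). For (6), sum over $k\ge1$ using the triangle and Cauchy–Schwarz inequalities. $\square$

**Lemma 4.** *Let $Y_1,\ldots,Y_m$ be i.i.d. with mean $\nu$ and covariance matrix $\Gamma$. Let $H(x)=\sum_k\langle T_k,x^{\otimes k}\rangle$ have degree at most $m/2$. Let $\hat H$ be obtained by replacing each $x^{\otimes k}$ by the average of $Y_{j_1}\otimes\cdots\otimes Y_{j_k}$ over distinct indices. Then*
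$$
E\|\hat H\|^2\le E\|H(\nu+y)\|^2,
$$
*where $y$ is centered circular normal with covariance matrix $2\Gamma/m$.*

*Proof.* The statistic $\hat H$ is the unique symmetric multi-affine function of $Y_1,\ldots,Y_m$ that equals $H(x)$ when all arguments equal $x$. So it commutes with translations, and we may assume $\nu=0$. Its terms of different degrees are then orthogonal. The $k$th has second moment
$$
\frac{k!\,\|(\Gamma^{1/2})^{\otimes k}T_k\|^2}{m(m-1)\cdots(m-k+1)} .
$$
The denominator is at least $(m/2)^k$. Compare with (4). $\square$

**Lemma 5.** *Let $f$ be as in (1), $b$ as in Lemma 2, and $w=m/(4n)$. Put $\mathbf b=(b(X_i,X_i'))_{i\le m}$ and $f_s=f(s\mathbf b)$. Then $Ef_0=E_P\phi$ and $Ef_1=E_Q\phi$. For every $s\in[0,1]$,*
$$
\operatorname{Var}f_s\le n/m,\qquad E\|f-f_s\|^2_{s\mathbf b,w}\le1/2 .
$$

*Proof.* Given the pairs, draw independent signs $\omega_i$ with means $t_i=sb(X_i,X_i')$. The selected points are unconditionally i.i.d., with law $P$ when $s=0$ and $Q$ when $s=1$. Also $f_s$ is the conditional mean of $U=U(\omega)$ given the pairs. This proves the first assertion.

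Now $U$ is a U-statistic of order $n$ whose kernel takes values in $[0,1]$. In its decomposition (Hoeffding, 1948), the second moment of the component of order $j$ is $\binom nj/\binom mj\le(n/m)^j$ times that of the symmetrized kernel. So the sum $U_{\ge k}$ of the components of order at least $k$ satisfies $EU_{\ge k}^2\le(n/m)^k$. The case $k=1$ gives the variance bound.

For an index set $S$ of size $k$,
$$
\partial_Sf(t)=E\Big\{U\prod_{i\in S}\frac{\omega_i-t_i}{1-t_i^2}\ \Big|\ \text{pairs}\Big\}.
$$
A term involving fewer than $k$ selected points does not depend on some $\omega_i$ with $i\in S$, and so contributes zero. Thus $U$ may be replaced by $U_{\ge k}$. Bessel's inequality and $|t_i|\le1/2$ give
$$
E\sum_{|S|=k}\{\partial_Sf(t)\}^2\le\Big(\frac{4n}{3m}\Big)^k .
$$
Since $f$ is multi-affine, $\|f-f_s\|^2_{t,w}=\sum_{S\neq\emptyset}w^{|S|}\{\partial_Sf(t)\}^2$. Its expectation is at most $\sum_{k\ge1}3^{-k}=1/2$. $\square$

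**Lemma 6.** *Let $P\in\mathcal K_0(\kappa)$, let $t:\mathbb R^d\to\{-1,1\}$ be measurable, and put $\pi=P\{t(X)\neq t(X'),\ X^TX'\neq0\}$. Then*
$$
|E\{t(X)e_1^TX\}|\le C(\kappa)\,\pi^{3/4}\{E(e_1^TX)^2\}^{1/2}.
$$

*Proof.* Put $\eta_0=1/(100\kappa)$. We may assume $\pi\le\eta_0^2$, since otherwise the bound is trivial. Let $A_0$ be the set of points that conflict with $X'$ with probability greater than $\eta_0$. Then $P(A_0)\le\pi/\eta_0\le\eta_0$. Define
$$
A_\pm=\{t=\pm1\}\setminus A_0,\qquad S_\pm=E(XX^T1_{A_\pm}),\qquad S=S_++S_- .
$$
For any set $A$ with $P(A)\le\eta_0$, condition (A1) gives $E\{(c^TX)^21_A\}\le c^T\Sigma c/10$. Taking $A=A_0$ shows that $S\succeq0.9\,\Sigma$. Hence, for every such $A$,
$$
E\{(c^TX)^21_A\}\le c^TSc/9 .\tag{7}
$$

Fix $y\in A_-$. The set $\{x\in A_+:x^Ty\ne0\}$ has probability at most $\eta_0$. By the Cauchy–Schwarz inequality and (7),
$$
(c^TS_+y)^2\le\tfrac19(c^TSc)(y^TS_+y)\quad\text{for all }c.
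$$
Take $c=S^{-1}S_+y$ and integrate over $y\in A_-$. Adding the same inequality with the signs exchanged gives
$$
\operatorname{tr}(S_+S^{-1}S_+S_-)+\operatorname{tr}(S_-S^{-1}S_-S_+)\le\tfrac29\operatorname{tr}(S_+S_-).\tag{8}
$$

Choose an orthonormal eigenbasis of $S^{-1/2}S_+S^{-1/2}$, with eigenvalues $\lambda_i$. Let $s_{ij}$ be the entries of $S$ in this basis. Then
$$
\operatorname{tr}(S_+S_-)=\sum_{i,j}\lambda_i(1-\lambda_j)s_{ij}^2 .
$$
The left side of (8) equals
$$
\sum_{i,j}\lambda_i(1-\lambda_j)(1+\lambda_i-\lambda_j)s_{ij}^2=\operatorname{tr}(S_+S_-)+\tfrac12\sum_{i,j}(\lambda_i-\lambda_j)^2s_{ij}^2 .
$$
So (8) forces $\operatorname{tr}(S_+S_-)=0$. The ranges of $S_+$ and $S_-$ are therefore orthogonal complements.

Let $R$ be the reflection equal to $\pm I$ on the range of $S_\pm$, and put $c=Re_1$. Then $c^TX=t(X)e_1^TX$ almost surely outside $A_0$. In particular,
$$
c^T\Sigma c\le\tfrac{10}9\,c^TSc\le\tfrac{10}9E(e_1^TX)^2 .
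$$
Since $Ec^TX=0$,
$$
E\{t(X)e_1^TX\}=E\big[\{t(X)e_1^TX-c^TX\}1_{A_0}\big].
$$
Hölder's inequality and (A1) complete the proof. $\square$

**Proof of Theorem 1.** Condition on $X_1,\ldots,X_N$. Since $l$ is scale invariant, Lemma 1 applies with $|a|=\sqrt N\rho(\hat c)$. $\square$

**Proof of Theorem 2.** Constants $C$ depend only on $L$, $A$ and $\varepsilon$. It suffices to bound the failure probability by a fixed multiple of $\varepsilon$. Put
$$
\eta=n(m+d)/m^2 .
$$
By taking $C^*$ large, we can make $\eta$ as small and $m$ as large as we wish. In case (i) we can also make $d/m$ as small as we wish. The degree condition of Lemma 4 then holds, because $c(z,B)$ has degree at most $KJ$ in case (i) and at most $n$ in case (ii).

We use Theorem 4.6.1 of Vershynin (2018). It states that an $m\times d$ matrix with independent, centered, isotropic sub-Gaussian rows has all singular values within $C(\sqrt d+u)$ of $\sqrt m$, with probability at least $1-2e^{-u^2}$. Here $C$ depends on the sub-Gaussian constant.

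*Step 1: reduction to a small mean.* By the result just quoted, the standardized covariance matrix satisfies $\|\Sigma-I\|\le1/4$ with probability at least $1-\varepsilon$. We condition on the first group and assume this. In case (ii), $\Sigma=I$.

By Chebyshev's inequality, the selection step loses at most $C/\sqrt m$ in the inner product with $\mu$, except with probability $\varepsilon$. It therefore suffices to show that, with high probability,
$$
\sqrt m\,\mu^T\hat c_j/\|\hat c_j\|\ge A'\quad\text{for }j=1\text{ or }j=2,\tag{9}
$$
where $A'$ depends only on $A$ and $\varepsilon$.

With probability at least $1-\varepsilon$,
$$
\mu^T\hat c_2\ge\|\mu\|^2-C\|\mu\|/\sqrt m,\qquad\|\hat c_2\|\le\|\mu\|+C\sqrt{d/m}.
$$
So (9) holds for $j=2$ if $m\|\mu\|^2\ge C_1\sqrt d$, with $C_1$ large. From now on assume
$$
m\|\mu\|^2<C_1\sqrt d,\quad\text{so that}\quad n\|\mu\|^4\le C_1^2\eta .\tag{10}
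$$
In particular Lemma 2 applies, and its law $Q$ satisfies $E_Q\phi\le\alpha$.

*Step 2: bounds for $F$ along a segment.* Put $B=I-\Sigma$ and $\theta=M(B)\mu$. Then $\|\theta-\Sigma^{-1}\mu\|\le2\|\mu\|/m$. Let $\sigma=(48+C_2)/m$, where $C_2$ is a constant depending only on $L$ that is specified in Step 4. Define
$$
R_s=\|F-f_s\|_{s\theta,\,4\sigma}.
$$
Let $\mathbf D$ be the matrix with columns $D_1,\ldots,D_m$ from the second group, and put $r=-(\mathbf b+\mathbf D^T\theta)$. Then
$$
F(s\theta+y)=f(s\mathbf b+sr-\mathbf D^Ty).
$$
With $w=m/(4n)$, put $a=4\sigma\|\mathbf D\|^2/w$ and $v=\|r\|^2/w$. By monotonicity and (6),
$$
R_s^2\le2(a+v)\,\|f-f_s\|^2_{s\mathbf b,w}\qquad\text{if }a+v\le1/2 .
$$
We have $E\|\mathbf D\|^2\le C(m+d)$, so $Ea\le C\eta$. Lemma 2 and (10) give $Ev\le Cn(\|\mu\|^4+m^{-2})\le C\eta$.

Now apply Lemma 5 and Markov's inequality. With probability at least $1-\varepsilon$,
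$$
R_0^2+R_1^2+\int_0^1R_s^2\,ds\le C\eta,\qquad f_0-f_1\ge\gamma-C\sqrt\eta .\tag{11}
$$
We condition on a second group for which (11) holds.

In case (i), apply the second bound in (5) to the homogeneous parts of $F-\tilde F$, with $u=\sigma$, $w=4\sigma$ and shift $s\theta$. By (10), $\|\theta\|^2/\sigma\le C\sqrt m$. Hence, for large $m$,
$$
\|F-\tilde F\|_{s\theta,\sigma}\le R_0\,e^{C\sqrt m}\,2^{-K/2}\le R_0 .
$$
In both cases, therefore,
$$
\|\tilde F-f_s\|_{s\theta,\sigma}\le R_s+R_0 .\tag{12}
$$

*Step 3: the error from estimating the mean.* We apply Lemma 4 to $c$ and to $\mu^Tc-(f_0-f_1)$. The normal perturbation in that lemma has two independent parts, a vector $y$ and a matrix $W$. By monotonicity we may give $y$ the covariance matrix $\sigma_0I$, where $\sigma_0=3/m$. By (A2), for all complex vectors $u$ and $u'$,
$$
E|u^TWu'|^2\le C(L)\|u\|^2\|u'\|^2/m .\tag{13}
$$
In case (ii), $c$ does not depend on $B$ and we take $W=0$. Write $c^\circ=c(\mu+y,B+W)$. Our goal is
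$$
E\|c^\circ\|^2\le Cm\eta,\qquad E|\mu^Tc^\circ-(f_0-f_1)|^2\le C\eta .\tag{14}
$$

Fix $W$ with $\|W\|\le1/4$. Then $M=M(B+W)$ has norm at most $2$. Put
$$
H^s(y)=\tilde F(sM\mu+My),\qquad \Lambda_s(W)=\|\tilde F-f_s\|_{sM\mu,\,16\sigma_0}.
$$
By monotonicity, $\|H^s-f_s\|_{0,4\sigma_0}\le\Lambda_s(W)$. So the homogeneous parts of $H^s$ satisfy
$$
\sum_{k\ge1}4^k\|H^s_k\|^2_{0,\sigma_0}\le\Lambda_s^2(W).
$$
By the definition of $c$ and by (2),
$$
c^\circ=-\int_0^1(\nabla H^s)(sy)\,ds,\qquad \mu^Tc^\circ=f_0-H^1(y)+\int_0^1y^T(\nabla H^s)(sy)\,ds .
$$
Euler's identity gives $y^T(\nabla H^s)(sy)=\sum_{k\ge1}ks^{k-1}H_k^s(y)$. Using (4) and $k^2\le4^k$, we obtain
$$
E_y\|c^\circ\|^2\le\frac m3\int_0^1\Lambda_s^2\,ds,\qquad E_y|\mu^Tc^\circ-(f_0-f_1)|^2\le2\Lambda_1^2+2\int_0^1\Lambda_s^2\,ds .\tag{15}
$$
In case (ii), $M\mu=\theta$ and $16\sigma_0\le\sigma$. So (14) follows from (11), (12) and (15).

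*Step 4: the error from estimating the inverse covariance matrix.* In case (i), realize $W$ as the endpoint of a complex Brownian motion $(W_t)_{0\le t\le1}$. Let $\Omega$ be the event that $\|W_t\|\le1/4$ for all $t$.

The process $x_t=sM(B+W_t)\mu$ is a holomorphic function of $W_t$. Hence it is a conformal martingale, starting at $s\theta$, with
$$
dx_t=s\sum_{i+j\le J-2}(B+W_t)^i\,dW_t\,(B+W_t)^j\mu .
$$
Stop it when $\|W_t\|$ first exceeds $1/4$. Until then $\|B+W_t\|\le1/2$. By (13) and $\|\mu\|\le1$, its infinitesimal covariance matrix is at most $(C_2/m)I$. This defines $C_2$.

The function $\Psi(x,u)=\|\tilde F-f_s\|^2_{x,u}$ has a positive semidefinite complex Hessian in $x$. By (4), the trace of this Hessian is $\partial\Psi/\partial u$. Itô's formula shows that the stopped process
$$
\Psi\big(x_t,\ 16\sigma_0+C_2(1-t)/m\big)
$$
is a nonnegative supermartingale. With (12), this gives
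$$
E\{\Lambda_s^2(W)1_\Omega\}\le\Psi(s\theta,\sigma)\le(R_s+R_0)^2 .
$$
By (11) and (15), the contributions of $\Omega$ to (14) obey the required bounds.

It remains to treat $\Omega^c$. Take $1/4$-nets of the complex unit sphere in (13). This gives
$$
P(\|W\|>u)\le9^{4d}e^{-mu^2/C}.
$$
Since $d/m$ is small, Lévy's maximal inequality yields $P(\Omega^c)\le e^{-m/C}$. Also $E\|W\|^j\le C^j$ and $E\|y\|^j\le C^j$ for $j\le m$.

As $R_0\le1$, (4) bounds the $k$th coefficient tensor of $F$ at zero by $m^{k/2}$. Hence
$$
\|\nabla\tilde F(x)\|\le K^2m^{K/2}(1+\|x\|)^K,\qquad\|M(B+W)\|\le(4+2\|W\|)^J .
$$
It follows that $E\|c^\circ\|^4\le\exp(Cm^{2/3}\log m)$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $1/m\le\eta$ to each expectation in (14) when $m$ is large. This proves (14) in case (i).

*Step 5: conclusion.* By Lemma 4, (11), (14) and Markov's inequality, with conditional probability at least $1-\varepsilon$,
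$$
\|\hat c_1\|\le C\sqrt{m\eta},\qquad\mu^T\hat c_1\ge\gamma-C\sqrt\eta .
$$
For small $\eta$ this gives (9) with $j=1$. $\square$

**Proof of Theorem 3.** (i) Condition on $X_1$, and let $\pi$ be the probability that a pair is a conflict. If $\pi>n_0^{-3/4}$, a conflict occurs with probability at least $1-\exp(-n_0^{1/4})$. Whenever one occurs, $EZ_j=0$. If $\pi\le n_0^{-3/4}$ and none occurs, Lemma 6 gives
$$
\sqrt{n_0}\,|EZ_j|\big/(EZ_j^2)^{1/2}\le Cn_0^{-1/16}.
$$
In either case $|Z_j|=|e_1^TX_j|$, so the kurtosis of $Z_j$ is bounded. Apply Lemma 1 conditionally on the first $2n_0+1$ observations.

(ii) A projection of $X-\mu$ is the sum of two uncorrelated variables. One is a centered normal variable, and the other is a normal variable multiplied by an independent fair sign. Each has sub-Gaussian norm at most an absolute multiple of its standard deviation. This gives $L_0$.

By (3), almost surely $t(X_j)=T_1T_j$ and no conflict occurs. So $Z_j=T_1e_1^TV_j$. Given $T_1$, this is normal with standardized mean $\pm\delta$. Lemma 1 applies with $|a|=\sqrt{n_0}\,\delta\to h/\sqrt3$.

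(iii) and (iv). Write $\hat c=(c',c'')$ in blocks. Put $s=(c''^TOe_1)^2/\|c''\|^2$, with $s=0$ if $c''=0$. The first block only adds variance, so
$$
\rho^2(\hat c)\le\frac{\delta^2\tau^2s}{1-s+\tau^2s}\le\delta^2 .\tag{16}
$$
This gives the bound $h^2N/n$ in both models. That bound implies the remaining assertions when $q<8$ or $N>q/2$. So assume $q\ge8$ and $N\le q/2$.

Let $\mathcal F$ be generated by $(T_i,V_i,OV_i)$, $i\le N$. Let $\Pi$ be the orthogonal projection onto the span of $V_1,\ldots,V_N$. By invariance of Haar measure, given $\mathcal F$,
$$
Oe_1=O\Pi e_1+u .\tag{17}
$$
Here $O\Pi e_1$ is $\mathcal F$-measurable, and $u$ is uniform on a centered sphere of radius at most one in a space of dimension $q-N$.

Let $x\in\mathbb R^N$ be the first row of the matrix $(V_1,\ldots,V_N)$. Let $\mathcal W$ be the $N\times N$ Gram matrix formed from its remaining $q-1$ rows. Then $\mathcal W$ is a standard Wishart matrix, independent of $x$, and
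$$
\|\Pi e_1\|^2=x^T(xx^T+\mathcal W)^{-1}x\le x^T\mathcal W^{-1}x .
$$
Consequently,
$$
\bar E\|\Pi e_1\|^2\le\frac{N\tau^2(1+\delta^2)}{q-N-2}\le\frac{8\tau^2N}q,\qquad \bar Es\le\frac{8\tau^2N+2}q .\tag{18}
$$

In Model 1, (16) gives $\rho^2\le\delta^2s$. So $\bar E(N\rho^2)\le10\delta^2N^2/q$, which is (iii).

In Model 2, $\bar Es\le6/q$. By (16), $\rho^2\le\delta^2(\tau^2+1_{\{s>1/2\}})$. Hence $\bar E(N\rho^2)\le13N\delta^2/q\le7\delta^2$, which is (iv). $\square$

**Proof of Corollary 1.** For (a), choose $A$ and $\varepsilon$ with $(1-\varepsilon)g(A)\ge\beta$. Apply Theorem 2 with $\alpha+\gamma/2$ and $\gamma/2$ in place of $\alpha$ and $\gamma$, and then apply Theorem 1. For (b), the bounds in Theorem 3(iii) and (iv) tend to zero under the stated conditions. Apply Theorem 1, using that $g$ is Lipschitz and $g(0)=\alpha$. The last assertion is Theorem 3(ii). $\square$

**Proof of Theorem 4.** Under the Haar mixture, let $P_i$ be the conditional law of $X_i$ given its predecessors, and let $\mu_i$ be its mean. This law is a mixture of the $P_O$. So $\|\mu_i\|\le\delta$, its covariance matrix is within $2\delta^2$ of $I$, and $P_i\in\mathcal G(L')$ for an absolute constant $L'$.

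For $n\ge Ch^2$, Lemma 2 provides $Q_i\in\mathcal G_0(L_1)$, where $L_1=3L'$. It depends measurably on the past, because it is obtained by iterating a contraction. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(P_i\,\|\,Q_i)\le Eb^2\le C\|\mu_i\|^2 .
$$
By (17), (18) and Jensen's inequality, $\bar E\|\mu_i\|^2\le C\delta^2\min(1,N/d)$ for all $i\le N$.

Let $\mathbb Q$ be the law of the sequence with conditional distributions $Q_i$. By assumption, $E_{\mathbb Q}\psi\le\alpha$. By the chain rule, the divergence of the Haar mixture from $\mathbb Q$ is at most $Ch^2\min\{N/n,\ N^2/(nd)\}$. Pinsker's inequality completes the proof. $\square$

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. *Statist. Sinica* **6** 311–329.

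Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* **14** 187–214.

Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* **47** 549–595.

Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96** 711–722.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38** 808–835.

Clerico, E. (2024). On the optimality of coin-betting for mean estimation. arXiv preprint.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37** 1079–1111.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

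Huang, Y. (2015). Projection test for high-dimensional mean vectors with optimal direction. Ph.D. thesis, Pennsylvania State Univ.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30** 683–711.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

Läuter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. *Biometrics* **52** 964–970.

Liu, W., Yu, X. and Li, R. (2022). Multiple-splitting projection test for high-dimensional mean vectors. *J. Mach. Learn. Res.* **23**(71) 1–27.

Liu, W., Yu, X., Zhong, W. and Li, R. (2024). Projection test for mean vector in high dimensions. *J. Amer. Statist. Assoc.* **119** 744–756.

Lopes, M. E., Jacob, L. and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. *Adv. Neural Inf. Process. Syst.* **24**.

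Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75** 237–249.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

Peng, L., Qi, Y. and Wang, F. (2014). Test for a mean vector with fixed or divergent dimension. *Statist. Sci.* **29** 113–127.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press, Cambridge.

Wang, G. and Cui, H. (2025). Cross projection test for high-dimensional mean vectors. *Statist. Sinica* **35** 1183–1203.
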